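# Full Insurance: Pure Differential Privacy at the Gaussian Noise Level for Federated Learning and Adaptive Linear Queries over Finite Universes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning with Gaussian noise supports $T$ rounds with noise of order $\sqrt T$, but its privacy guarantee has a failure probability $\delta$. Laplace noise removes $\delta$ and raises the noise to order $T$. We show that this choice can be avoided when records come from a finite universe of size $N$ and every round depends on the data through sums over records.**

**Our framework, PHANTOM, randomly pads the data once with secret records of signed weight. With probability at least $1-\beta$ it adds nothing, and the protocol runs unchanged. Nevertheless, the whole transcript of any adaptive sequence of Gaussian, exponential and logistic threshold mechanisms on such sums becomes purely $\epsilon$-differentially private, with $\epsilon=\sqrt\rho\,(1+\sqrt{2\ln(N/\beta)})$. Here $\rho$ adds up over rounds, and a Gaussian round contributes its squared sensitivity divided by its variance. For $\rho\le1$, $\beta\le1/20$ and data sets of unrestricted size, no general transformation improves this by more than $6\sqrt\rho$. We obtain purely private federated learning in which the workers add all the noise. We also answer $k$ adaptive linear queries to error $\alpha$, with constant success probability, from $\mathcal O(\ln N\ln k/(\alpha^2\epsilon))$ records. The classical pure bound has $\alpha^3$ in place of $\alpha^2$.**

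## I. Introduction

In federated learning over a mobile crowd, a platform repeatedly recruits workers and aggregates their gradients. Ying, Jin, Wang and Luo [1] proposed SHIELD, which recruits through the exponential mechanism and lets each winner add Gaussian noise. One of the design challenges they identify is the choice between Gaussian and Laplace noise.

Each option has a cost. On one hand, Gaussian noise has variance proportional to $T\ln(1/\delta)/\epsilon^2$, but some transcripts give arbitrarily strong evidence about a record. On the other hand, Laplace noise bounds the evidence in every transcript, but its variance is proportional to $T^2$. For general mechanisms with fresh randomness in each round, this linear accumulation of pure privacy loss is unavoidable [4].

Obtaining both benefits raises two difficulties. First, each query depends on earlier answers, so the noise cannot be shaped to a known workload. Second, intermediate models are sent out during training, so the transcript cannot be repaired afterwards.

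We overcome both by perturbing the input once, and rarely. The mechanisms in question have log-likelihoods that bend slowly as the weight of a record varies. A transcript that strongly favors one more copy of a record therefore favors many more copies overwhelmingly. If many copies are possible a priori, even with tiny probability, they become the dominant explanation and hide the real record. Our contributions, all for finite universes, are as follows.

- *Framework:* We introduce the curvature of a mechanism, which adds up under adaptive composition. One data-independent padding makes every mechanism of bounded curvature purely private (Theorem 1). In effect, advanced composition holds with $\delta=0$, and $\ln(N/\beta)$ replaces $\ln(1/\delta)$.
- *Privacy Preserving:* For bounded gradients, all $T$ aggregates of federated training are purely private with worker-added noise of order $\sqrt T$ (Theorem 2). The same square-root law holds for arbitrary adaptive sequences of pure local randomizers (Corollary 1).
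- *Bounds on Accuracy:* With full participation and smooth objectives, we retain the convergence bounds of Gaussian gradient descent (Theorem 3). With a trusted platform, we improve the error for adaptive linear queries from the cube-root rate to the square-root rate (Theorem 4).
- *Optimality:* For data sets of unrestricted size, the term $\sqrt{2\ln(N/\beta)}$ is necessary, including its constant (Theorem 5).

## II. Related Works

**Composition.** Advanced composition [3], concentrated privacy [5] and Gaussian privacy [19] give square-root growth with $\delta>0$. Our accounting resembles theirs and the per-record accounting of [6]. The difference is that curvature is a condition on every transcript, rather than on an average over transcripts.

**Pure Privacy for Linear Queries.** For queries known in advance, geometric mechanisms [7] show that pure and approximate privacy differ only by polylogarithmic factors in mean squared error when the data set is large [8]. For adaptive queries, the best pure bounds we know come from the Laplace mechanism and from private multiplicative weights [9], [2, Ch. 4]. The latter has error of order $(\ln N\ln k/(\epsilon n))^{1/3}$ on $n$ records.

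Nikolov and Ullman [10] asked whether the exponent $1/2$, suggested by packing lower bounds, is attainable. To our knowledge, Fitzsimons [11] obtained it for fixed queries by an information-theoretic construction, and we claim no priority for that case. Theorem 4 handles adaptive queries in time polynomial in $N$, $k$ and $1/\alpha$.

**Removing $\delta$.** Lin et al. [12] purify a finished output, at a cost that grows with its dimension. Bun, Nelson and Stemmer [13] purify non-interactive local protocols and compositions of randomized response. Our transformation acts before the interaction, and its cost does not involve the output dimension. Dummy entries are also used to mask counts, for example in [14].

**Borrowed Ideas.** For a single Gaussian observation, Lemma 3 is essentially the bounded shrinkage property of spike-and-slab priors, studied by Johnstone and Silverman [15]. Lower bounds on the second derivative of a log-density, and their stability under averaging, are central in Eldan and Lee [16]. We apply these ideas to interactive transcripts.

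## III. Preliminaries

### A. System Overview

There are a platform and $m$ workers. Worker $i$ holds $n_i\ge1$ records from a universe $\mathcal X$ of size $N\ge2$, and $n=\sum_i n_i$. For records of $b$ bits, $\ln N=b\ln2$.

In round $t$, the platform recruits a set $\mathcal S_t$ of $K$ workers. The recruiting rule may use the bids, the history and independent coins. The sizes $n_i$ are public, and replacing a record does not change any bid. The latter holds in [1], where costs are determined by data sizes. As there, the platform is trusted with individual messages. We assume exact real arithmetic.

### B. Federated Learning

The objective is

$$L(\theta)=r(\theta)+\frac1n\sum_{i=1}^m\sum_{z\in\mathcal X}x_{iz}\,\ell(\theta,z),\qquad\theta\in\mathbb R^d,$$

where $x_{iz}$ counts the copies of $z$ held by worker $i$, and $r$ is a public differentiable regularizer. We assume $\|\nabla\ell(\theta,z)\|\le G$ for all $\theta$ and $z$.

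### C. Differential Privacy

We identify a data set with its histogram $x\in\mathbb Z_{\ge0}^{\mathcal X}$ and write $e_z$ for the histogram of the single record $z$.

**Definition 1** (Pure Differential Privacy [2])**.** A mechanism $\mathcal M$ is $\epsilon$-DP if

$$\Pr[\mathcal M(x')\in O]\le e^\epsilon\Pr[\mathcal M(x)\in O]$$

for all events $O$ and all data sets with $x'=x\pm e_z$. It is $\epsilon$-DP *under replacement* if this holds whenever $x'=x+e_z-e_{z'}$.

An $\epsilon$-DP mechanism is $2\epsilon$-DP under replacement. For an interactive mechanism, the output is the transcript, and the inequality must hold for every analyst choosing the queries. By conditioning on the analyst's coins, we may take the analyst to be deterministic.

We use three kinds of rounds. Each is defined for every real vector $x\in\mathbb R^{\mathcal X}$.

**Definition 2** (Gaussian Round)**.** Given $q:\mathcal X\to\mathbb R^d$ and $\sigma>0$, output $\sum_zx_zq(z)+\mathcal N(0,\sigma^2I_d)$.

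**Definition 3** (Exponential Round [18])**.** Given a probability measure $\mu$ and bounded measurable scores $q(z,\cdot)$, output $y$ with density proportional to $\exp(\sum_zx_zq(z,y))$ with respect to $\mu$.

**Definition 4** (Threshold Round)**.** Given $\lambda>0$ and a finite list of functions $q_j:\mathcal X\to[-1,1]$ and numbers $c_j$, draw independent $\tau,\nu_1,\nu_2,\ldots$ with distribution function $F(t)=1/(1+e^{-t})$. Test $j$ *fires* if

$$\lambda(\langle q_j,x\rangle-c_j)+\nu_j>\tau .$$

Output the first index that fires, or $\bot$ if none does.

This is the sparse vector technique [2, Ch. 3] with logistic noise.

## IV. Framework Illustration

### A. Design Rationale

Pure privacy bounds the slope of the log-likelihood. For rounds with privacy parameter $\epsilon_0$, these slopes can add up to $T\epsilon_0$. The second derivatives of the rounds above are only of order $\epsilon_0^2$, so we keep account of those instead.

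**Definition 5** (Curvature)**.** Let $\mathcal M$ be defined on $\mathbb R^{\mathcal X}$. Suppose each $\mathcal M(x)$ has a positive density $f_x(y)$ with respect to the law of $\mathcal M(0)$, jointly measurable in $(x,y)$. We say that $\mathcal M$ has *curvature at most $\rho$ at $z$* if, for all $x$ and $y$,

$$s\mapsto\ln f_{x+se_z}(y)+\rho s^2/2\quad\text{is convex on }\mathbb R .$$

The following noise converts a curvature bound into a slope bound.

**Definition 6** (Phantom Weight)**.** For $\rho>0$ and $0<p\le1/2$, a variable with law $\mathrm{Ph}(p,\rho)$ is $0$ with probability $1-p$. Otherwise it has the Laplace density $\frac{\sqrt\rho}{2}e^{-\sqrt\rho|s|}$. We write

$$\kappa(p)=1+\sqrt{2\ln(1/p)} .$$

### B. Design Details

PHANTOM draws one secret phantom weight for each possible record, adds these weights to the histogram, and keeps them for all rounds. In federated learning, each worker does this for her own data.

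**Algorithm 1: PHANTOM for federated learning**

*Input:* $\epsilon>0$, $\beta\in(0,1/2]$, $T$, $K$, learning rate $\eta$, public initial model $\theta^0$.

1. Set $p=\beta/(mN)$, $\sigma=2G\sqrt T\,\kappa(p)/\epsilon$ and $\rho=TG^2/\sigma^2$.
2. *Padding Procedure:* each worker $i$ secretly draws independent weights $\xi_{iz}\sim\mathrm{Ph}(p,\rho)$ for $z\in\mathcal X$.
3. *Training Procedure:* for $t=0,\ldots,T-1$:
   - The platform recruits $\mathcal S_t$ and sends out $\theta^t$.
   - Each $i\in\mathcal S_t$ sends $\sum_z(x_{iz}+\xi_{iz})\nabla\ell(\theta^t,z)+\mathcal N(0,\frac{\sigma^2}{K}I_d)$.
   - The platform publishes the sum $Y_t$ of the messages and sets $\theta^{t+1}=\theta^t-\eta\big(\nabla r(\theta^t)+Y_t/\sum_{i\in\mathcal S_t}n_i\big)$.

A worker need not enumerate $\mathcal X$. She draws a $\mathrm{Binomial}(N,p)$ count, picks that many distinct records uniformly, and gives them Laplace weights. The auction and its payment rule are not modified.

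**Example 1.** Take $m=100$, $T=1500$, $d=100$, $G=1$, $\epsilon=0.5$, $\beta=10^{-3}$ and 64-bit records. Then $\kappa(p)\approx11.57$ and $\sigma\approx1{,}790$. With probability at least $0.999$, no worker has a phantom.

The classical Gaussian calibration [2], [19] with $\delta=10^{-6}$ gives $\sigma\approx820$. Laplace noise with basic composition has standard deviation $2\sqrt{2d}\,GT/\epsilon\approx84{,}900$ per coordinate.

## V. Theoretical Analysis

We first bound the curvature of a protocol (Lemmas 1 and 2). We then prove privacy (Theorems 1 and 2), accuracy (Theorems 3 and 4) and optimality (Theorem 5).

### A. Curvature Requirements

**Lemma 1.** *The curvature at $z$ is at most*

- *$\|q(z)\|^2/\sigma^2$ for a Gaussian round;*
- *$(\sup_yq(z,y)-\inf_yq(z,y))^2/4$ for an exponential round;*
- *$9\lambda^2/4$ for a threshold round, whatever the length of its list.*

*Proof.* We differentiate the log-likelihood at $x+se_z$ twice in $s$. For a Gaussian round, the result is $-\|q(z)\|^2/\sigma^2$.

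For an exponential round, only the normalizer contributes. The result is minus the variance of $q(z,y)$ under the output law, and a variance is at most a quarter of the squared range.

For a threshold round, put $F_i=F(\tau-\lambda(\langle q_i,x+se_z\rangle-c_i))$. Output $j$ has probability $P(s)=\int e^{g(s,\tau)}d\tau$, where

$$g=\ln F'(\tau)+\sum_{i<j}\ln F_i+\ln(1-F_j).$$

The first two derivatives of $g$ are bounded and $e^g\le F'(\tau)$, so we may differentiate under the integral. Let $\mathbb E_*$ denote expectation over $\tau$ with density $e^g/P(s)$. Using $F'=F(1-F)$,

$$\partial_\tau g=1-2F(\tau)+\sum_{i<j}(1-F_i)-F_j,$$

$$\partial_s^2g=-\lambda^2\sum_{i\le j}q_i(z)^2F_i(1-F_i)\ge-\lambda^2\Big(\sum_{i<j}(1-F_i)+\frac14\Big).$$

Since $e^g$ vanishes as $\tau\to\pm\infty$, we have $\mathbb E_*\partial_\tau g=0$. Hence $\mathbb E_*\sum_{i<j}(1-F_i)\le2$, and

$$(\ln P)''=\mathbb E_*\partial_s^2g+\mathrm{Var}_*(\partial_sg)\ge-9\lambda^2/4 .$$

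For the output $\bot$, the same calculation applies with the sum taken over the whole list and the terms in $F_j$ removed. ∎

**Lemma 2.** *Consider a protocol with a bounded number of rounds. Given the history $y_{<t}$, let round $t$ have curvature at most $\rho_t(y_{<t})$ at $z$. If $\sum_t\rho_t(y_{<t})\le\rho$ for every transcript $y$, then the protocol has curvature at most $\rho$ at $z$.*

*Proof.* The density of a transcript is the product of the conditional densities of its rounds. Once $y$ is fixed, all queries and all $\rho_t$ are fixed. Thus $\ln f_{x+se_z}(y)+\rho s^2/2$ is a sum of convex functions of $s$. ∎

### B. Privacy Preserving

**Lemma 3.** *Let $h:\mathbb R\to(0,1]$ be such that $\ln h(s)+\rho s^2/2$ is convex. Let $H(s)=\mathbb E\,h(s+\xi)$ with $\xi\sim\mathrm{Ph}(p,\rho)$. Then $\ln H$ is $\sqrt\rho\,\kappa(p)$-Lipschitz.*

*Proof.* Put $\gamma=\sqrt\rho$ and $v=\sqrt{2\ln(1/p)}\ge1$. Write

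$$H=(1-p)h+pJ,\qquad J(s)=\int\frac\gamma2e^{-\gamma|t-s|}h(t)\,dt .$$

By the triangle inequality, $\ln J$ is $\gamma$-Lipschitz. By convexity, $h$ is locally Lipschitz. It suffices to prove $H'\le\gamma(1+v)H$ wherever $h$ and $J$ are differentiable, because the reflection $s\mapsto-s$ then gives the matching lower bound.

At such a point, define $u$ by $h'(s)=\gamma(1+u)h(s)$. Then

$$H'\le\gamma H+\gamma(1-p)uh. \tag{1}$$

If $u\le v$, the claim follows. Suppose $u>v$. The tangent line inequality gives

$$h(s+t)\ge h(s)\exp\big(\gamma(1+u)t-\gamma^2t^2/2\big)\quad\text{for all }t .$$

Integrating over $t\ge0$ with $w=\gamma t$, we get

$$J\ge\frac h2\int_0^\infty e^{uw-w^2/2}dw\ge\frac h2\sqrt{\frac\pi2}\,e^{u^2/2}\ge\frac h2e^{u^2/2}.$$

Now $p=e^{-v^2/2}$ and $(u^2-v^2)/2\ge v(u-v)\ge u-v$. Since $e^w\ge2w$ for all $w$,

$$pJ\ge\tfrac12he^{u-v}\ge(u-v)h .$$

Therefore $(1-p)uh\le(1-p)vh+pJ\le vH$. Substituting in (1) completes the proof. ∎

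**Theorem 1** (Advanced Composition with $\delta=0$)**.** *Let $|\mathcal X|=N$ and $\beta\in(0,1/2]$. Let $\mathcal M$ have curvature at most $\rho>0$ at every $z$. Define $\widetilde{\mathcal M}(x)=\mathcal M(x+\xi)$, where the $\xi_z$ are independent secret variables with law $\mathrm{Ph}(\beta/N,\rho)$. Then $\widetilde{\mathcal M}$ is $\epsilon$-DP with*

$$\epsilon=\sqrt\rho\,\Big(1+\sqrt{2\ln(N/\beta)}\Big).$$

*Moreover, $\xi=0$ with probability at least $1-\beta$. Hence $\widetilde{\mathcal M}(x)$ and $\mathcal M(x)$ are within total variation distance $\beta$ for every $x$.*

*Proof.* Fix $x$, $z$ and an event $O$. Let $P_0$ be the law of $\mathcal M(0)$. If $P_0(O)=0$, then $O$ has probability zero on every input. Otherwise, let $\xi^-$ be $\xi$ with coordinate $z$ set to zero, and put

$$h(s)=\mathbb E_{\xi^-}\int_Of_{x+\xi^-+se_z}(y)\,P_0(dy)\in(0,1].$$

For each $(\xi^-,y)$, the integrand multiplied by $e^{\rho s^2/2}$ is log-convex in $s$. By Hölder's inequality, a finite integral of log-convex functions is log-convex. So $h$ satisfies the hypothesis of Lemma 3.

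Since $\xi_z$ is independent of $\xi^-$, we have $H(s)=\Pr[\widetilde{\mathcal M}(x+se_z)\in O]$. Lemma 3 now gives

$$\Pr[\widetilde{\mathcal M}(x+se_z)\in O]\le e^{\epsilon|s|}\Pr[\widetilde{\mathcal M}(x)\in O]\quad\text{for all }s\in\mathbb R. \tag{2}$$

Taking $s=\pm1$ proves privacy. A union bound gives $\Pr[\xi\ne0]\le\beta$. ∎

**Theorem 2** (Pure Privacy on Training)**.** *In the setting of Section III, the sequence of all recruited sets, aggregates and models of Algorithm 1 is $\epsilon$-DP under replacement of one record of one worker.*

*Proof.* Use the universe $\{1,\ldots,m\}\times\mathcal X$, of size $mN$, and fix the coins of the recruiting rule. Round $t$ is a Gaussian round with variance $\sigma^2$ and query $q(i,z)=\mathbf 1\{i\in\mathcal S_t\}\nabla\ell(\theta^t,z)$.

By Lemmas 1 and 2, the curvature is at most $TG^2/\sigma^2=\rho$. Theorem 1 gives the parameter $\sqrt\rho\,\kappa(p)=\epsilon/2$ for adding or removing a record, and hence $\epsilon$ for replacing one. The sets and models are functions of the aggregates and the fixed coins. ∎

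**Remark 1.** Neither convexity nor smoothness is needed. The proof of (2) also uses nothing about the law of $\xi^-$, so a worker does not rely on anyone else's phantoms. If each winner adds variance $\sigma^2$ rather than $\sigma^2/K$, the same proof protects her individual messages from the platform.

The next result allows arbitrary randomizers. A randomizer $R$ is *$\epsilon_0$-locally private* if $\Pr[R(z)\in O]\le e^{\epsilon_0}\Pr[R(z')\in O]$ for all $z,z'\in\mathcal X$ and all $O$.

**Corollary 1** (Local Composition)**.** *A worker with one record in $\mathcal X$ answers $T$ adaptively chosen randomizers. Suppose the $t$-th is $\epsilon_t$-locally private, and $\sum_t\epsilon_t^2\le\rho$ along every transcript. For $\beta\in(0,1/2]$, she has an online strategy whose transcript is $2\sqrt\rho\,\kappa(\beta/N)$-locally private and within total variation distance $\beta$ of the original.*

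*Proof.* Fix $z_0\in\mathcal X$. For the randomizer $R_t$, use the exponential round with $\mu=R_t(z_0)$ and

$$q(z,\cdot)=\ln\frac{dR_t(z)}{dR_t(z_0)}\in[-\epsilon_t,\epsilon_t].$$

On input $e_z$, this round has law $R_t(z)$. Its curvature is at most $\epsilon_t^2$ by Lemma 1. Apply Lemma 2 and Theorem 1, with a factor two for replacement. ∎

### C. Bounds on Accuracy

Let $\mathcal E$ be the event that all phantom weights vanish, so $\Pr[\mathcal E]\ge1-\beta$. Given $\mathcal E$, Algorithm 1 is exactly the Gaussian protocol. Any accuracy guarantee of that protocol at noise level $\sigma$ therefore holds given $\mathcal E$, for any recruiting rule. We spell this out for full participation, using the standard descent argument [20].

**Theorem 3** (Accuracy of Training)**.** *Let $L$ be $B$-smooth with finite infimum $L^*$, and put $\Delta=L(\theta^0)-L^*$ and $\kappa=\kappa(\beta/(mN))$. With $K=m$ and $\eta=1/B$, Algorithm 1 satisfies*

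$$\frac1T\sum_{t<T}\mathbb E\big[\|\nabla L(\theta^t)\|^2\mid\mathcal E\big]\le\frac{2B\Delta}T+\frac{4dG^2\kappa^2T}{\epsilon^2n^2}.$$

*If also $\|\nabla L\|^2\ge2\varphi(L-L^*)$ everywhere for some $0<\varphi\le B$, then*

$$\mathbb E[L(\theta^T)\mid\mathcal E]-L^*\le e^{-\varphi T/B}\Delta+\frac{2dG^2\kappa^2T}{\varphi\epsilon^2n^2}.$$

*Proof.* Given $\mathcal E$, the update is $\theta^{t+1}=\theta^t-(\nabla L(\theta^t)+\zeta_t)/B$, where

$$\mathbb E\|\zeta_t\|^2=\frac{d\sigma^2}{n^2}=\frac{4dG^2\kappa^2T}{\epsilon^2n^2}.$$

Smoothness gives

$$L(\theta^{t+1})\le L(\theta^t)-\frac{\|\nabla L(\theta^t)\|^2}{2B}+\frac{\|\zeta_t\|^2}{2B}.$$

Summing over $t$ proves the first bound. Under the extra condition, the expected gaps satisfy $\Delta_{t+1}\le(1-\varphi/B)\Delta_t+d\sigma^2/(2Bn^2)$. Iterating proves the second. ∎

**Remark 2.** Take $T=\lceil(2B/\varphi)\ln n\rceil$ and treat $B,\varphi,G,\Delta$ as constants. The second bound becomes $\mathcal O(d\ln(mN/\beta)\ln n/(\epsilon^2n^2))$. This has the dependence on $n$ stated in [1, Corollary 1], with $\delta=0$.

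We next consider a trusted platform that answers adaptively chosen statistical queries.

**Theorem 4** (Accuracy for Adaptive Queries)**.** *There is an absolute constant $C$ with the following property. Let $\epsilon>0$ and $\alpha,\beta\in(0,1/2]$, and let the public data size satisfy*

$$n\ge C\min\left\{\frac{\sqrt{k\ln(N/\beta)\ln(k/\beta)}}{\alpha\epsilon},\ \frac{\ln(N/\beta)\ln(k/\beta)}{\alpha^2\epsilon}\right\}.$$

*Then some interactive mechanism, $\epsilon$-DP under replacement, answers $k$ adaptively chosen queries $q:\mathcal X\to[0,1]$. With probability at least $1-2\beta$, every answer is within $\alpha$ of $\langle q,x\rangle/n$. Given the histogram, it uses $\mathcal O(N(k+\alpha^{-2}\ln N))$ operations.*

*Proof.* Write $\kappa=\kappa(\beta/N)$.

*First term.* Use $k$ Gaussian rounds with $\sigma=2\kappa\sqrt k/\epsilon$, divide the answers by $n$, and apply Theorem 1 with $\rho=k/\sigma^2$. This is $\epsilon$-DP under replacement. Except with probability $2\beta$, there is no phantom and all errors are at most $\sigma\sqrt{2\ln(2k/\beta)}/n\le\alpha$.

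*Second term.* Put $U=\lfloor8\alpha^{-2}\ln N\rfloor+1\le9\alpha^{-2}\ln N$. If $k\le U$, the first term is at most a constant times the second, and we are done. So assume $k>U$, and set $\lambda=8\ln(10k/\beta)/(\alpha n)$.

We run multiplicative weights [9] on $x+\xi$, with $\xi$ as in Theorem 1 for $\rho=9U\lambda^2/4$. Keep a distribution $\mu$ on $\mathcal X$, initially uniform, and a logistic threshold $\tau$. On a query $q$, test for $\varsigma=+1$ and then $\varsigma=-1$ whether

$$\lambda\Big(\varsigma\big(\langle q,x+\xi\rangle-n\langle q,\mu\rangle\big)-\frac{\alpha n}2\Big)+\nu>\tau,$$

with a fresh logistic $\nu$ each time.

- If neither test fires, answer $\langle q,\mu\rangle$.
- As soon as one fires, multiply $\mu(z)$ by $e^{\varsigma\alpha q(z)}$ and normalize. Draw a new $\tau$ and process $q$ again.
- Halt at the $U$-th firing.

*Privacy.* Between firings, the answers depend only on $\mu$. For a deterministic analyst, the earlier firings therefore determine the list of tests that will be run until the next one. The transcript is thus a function of the outputs of at most $U$ threshold rounds.

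By Lemmas 1 and 2, these rounds have total curvature at most $\rho$. By Theorem 1, the privacy parameter under replacement is

$$3\kappa\lambda\sqrt U\le\frac{72\,\kappa\sqrt{\ln N}\,\ln(10k/\beta)}{\alpha^2n},$$

which is at most $\epsilon$ for large enough $C$.

*Accuracy.* At most $2(k+U)$ tests and $U$ thresholds are used, so at most $5k$ logistic variables are drawn. Each exceeds $t$ in absolute value with probability at most $2e^{-t}$. Except with probability $2\beta$, we therefore have $\xi=0$, and all these variables are at most $\lambda\alpha n/8$ in absolute value.

Work on this event and write $\bar x=x/n$. If neither test fires, the error is at most $3\alpha/4$. If a test fires, then $\varsigma\langle q,\bar x-\mu\rangle\ge\alpha/4$. By Hoeffding's lemma, the update then decreases $\mathrm{KL}(\bar x\|\mu)$ by

$$\varsigma\alpha\langle q,\bar x\rangle-\ln\mathbb E_\mu e^{\varsigma\alpha q}\ge\varsigma\alpha\langle q,\bar x-\mu\rangle-\frac{\alpha^2}8\ge\frac{\alpha^2}8 .$$

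This divergence starts at most $\ln N$ and stays nonnegative. So fewer than $U$ firings occur, and all queries are answered. Each test and each update costs $\mathcal O(N)$ operations. ∎

### D. Optimality

One Gaussian round with $q(z)=e_z$ releases $\mathcal N(x,\sigma^2I_N)$ and has curvature $\rho=1/\sigma^2$. Already for this round, no method improves Theorem 1 by more than $6\sqrt\rho$.

**Theorem 5** (Lower Bound)**.** *Let $\sigma\ge1$ and $0<\beta\le1/20$. Suppose $\mathcal A$ is $\epsilon$-DP, and $\mathcal A(x)$ is within total variation distance $\beta$ of $\mathcal N(x,\sigma^2I_N)$ for every $x\in\mathbb Z_{\ge0}^N$. Then*

$$\epsilon\ge\frac{\sqrt{2\ln(N/\beta)}-5}{\sigma}.$$

*Proof.* Put $v=\sqrt{2\ln(N/\beta)}$. We may assume $v>5$. Let $t=v-2$ and $s=\lceil\sigma\rceil\in[\sigma,2\sigma]$.

Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_N)$, and let $g_x$ be the density of the absolutely continuous part of $\mathcal A(x)$. Privacy gives $g_{x+se_z}\le e^{\epsilon s}g_x$ almost everywhere.

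Call $(x,w)$ *bad* if $g_x(x+w)\notin[\phi(w)/2,\,2\phi(w)]$. The positive and negative parts of $g_x(x+\cdot)-\phi$ each have integral at most $\beta$. Hence, for every $x$,

$$\Pr_{w\sim\phi}[(x,w)\text{ is bad}]\le2\beta+\beta=3\beta. \tag{3}$$

Put $a=N\Pr[\mathcal N(0,1)\ge t]$. Integrating the normal density over $[t,t+1]$ gives

$$a\ge\frac{Ne^{-(v-1)^2/2}}{\sqrt{2\pi}}=\frac{\beta e^{v-1/2}}{\sqrt{2\pi}}\ge35\beta .$$

Draw $z$ uniformly, and draw $w\sim\phi$ conditioned on $w_z\ge\sigma t$. Relative to $\phi$, the vectors $w$ and $w-se_z$ have densities $D_1/a$ and $D_2/a$, where

$$D_1(u)=\sum_j\mathbf 1\{u_j\ge\sigma t\},\qquad D_2(u)=\sum_j\mathbf 1\{u_j\ge\sigma t-s\}\,e^{-(su_j+s^2/2)/\sigma^2}.$$

Since $\sigma t>s$, each $D_i$ is, under $\phi$, a sum of independent $[0,1]$-valued variables with total mean $a$. Thus $\mathbb ED_i^2\le a^2+a$.

Independently, draw $x$ uniformly from $\{0,\ldots,R\}^N$. By (3) and the Cauchy–Schwarz inequality, each of $(x,w)$ and $(x,w-se_z)$ is bad with probability at most

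$$\sqrt{3\beta(1+1/a)}\le\sqrt{3/20+3/35}<0.49 .$$

Replacing $x$ by $x+se_z$ in the second pair changes its law by at most $s/(R+1)$ in total variation. So for large $R$, with positive probability, neither $(x,w)$ nor $(x+se_z,w-se_z)$ is bad.

Both pairs correspond to the same output $y=x+w$, at which the privacy inequality holds almost surely. For such an outcome,

$$e^{\epsilon s}\ge\frac{g_{x+se_z}(y)}{g_x(y)}\ge\frac{\phi(w-se_z)}{4\phi(w)}\ge\frac14\exp\Big(\frac{st}\sigma-\frac{s^2}{2\sigma^2}\Big).$$

Taking logarithms and using $\sigma\le s\le2\sigma$ gives $\epsilon\sigma\ge t-1-\ln4\ge v-5$. ∎

### E. Discussion

*Low sensitivity cannot replace curvature.* The following packing argument is in the spirit of De [17]. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^N$ with distance at least $N/4$ and size at least $e^{N/8}$. Consider the nonlinear query with coordinates $(\lfloor N/8\rfloor-\|x-c\|_1)_+$, for $c\in\mathcal C$. It has $\ell_2$-sensitivity one.

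With Gaussian noise $\sigma=\sqrt N/100$, the largest coordinate identifies an input $x\in\mathcal C$ with probability $1-o(1)$. For large $N$, an $\epsilon$-DP mechanism within distance $1/4$ succeeds with probability at least $1/2$. Comparing with the empty data set gives $|\mathcal C|e^{-\epsilon N}/2\le1$. Hence $\epsilon\ge1/8-o(1)$, although $\sqrt{\ln N}/\sigma\to0$. Theorem 1 therefore does not extend to all mechanisms with concentrated privacy.

*Bids.* Winner selection in [1] consists of exponential rounds in the variables $x_i=-b_i/b_{max}$, with scores of range $\epsilon'$. By (2), phantom perturbations of the bids make the winner lists of all $T$ auctions purely private in each bid, with parameter $\frac{\epsilon'}2\sqrt{KT}\,\kappa(\beta/m)$. This statement does not cover payments.

*Limitations.* The phantom weights, including whether they vanish, must stay secret. For long records, $\ln N$ can be much larger than the usual $\ln(1/\delta)$. We do not claim any amplification by subsampling.

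## VI. Evaluation

We report no experiments. Table I compares the proved bounds with the standard pure baselines [2], for constant $\beta$ and up to constant factors.

**TABLE I: Guarantees with $\delta=0$ against an adaptive analyst.**

| Quantity | Baseline | PHANTOM |
|---|---|---|
| Noise per coordinate, $T$ gradient rounds | $GT\sqrt d/\epsilon$ | $G\sqrt{T\ln(mN)}/\epsilon$ |
| Privacy loss of $T$ local randomizers | $T\epsilon_0$ | $\epsilon_0\sqrt{T\ln N}$ |
| Records for $k$ queries, direct noise | $k\ln k/(\alpha\epsilon)$ | $\sqrt{k\ln N\ln k}/(\alpha\epsilon)$ |
| Records for $k$ queries, multiplicative weights | $\ln N\ln k/(\alpha^3\epsilon)$ | $\ln N\ln k/(\alpha^2\epsilon)$ |

For training, PHANTOM needs less noise than the baseline once $dT$ exceeds a constant multiple of $\ln(mN)$.

## VII. Conclusion

Over a finite universe, one rare perturbation of the input removes the failure probability from every adaptive protocol of bounded curvature. The price is to replace $\ln(1/\delta)$ by $\ln(N/\beta)$, and this price is necessary in general. Workers can therefore train with purely private transcripts and noise of order $\sqrt T$, and a trusted platform can answer adaptive linear queries at the square-root rate. Whether the gain from subsampling can also be retained remains open.
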